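# When Evidence Lowers Certainty

Claude

*Autonomous unpublished manuscript*

## A One-Third Law and a Square-Root Law for Trust under a Uniform Prior

In Wang and Singh's model of trust, an agent's certainty is the total variation distance between its posterior and the uniform prior. New evidence can therefore make an agent less certain. This paper asks which evidence does so, and how much certainty it can destroy.

The paper treats all convex divergences from the uniform prior at once. (1) For binary outcomes and integer counts, one more observation lowers every such measure exactly when its outcome has so far had frequency below one third. The observations that raise every measure are also characterized. (2) For $k$ outcomes and real-valued evidence, support for an outcome lowers every measure while its share is at most $1/(2k-1)$, and raises every measure once its share is at least $1/k$. (3) Against $s$ negative experiences, with $s$ large, Wang and Singh's certainty is least at $s/2+(1/27+o(1))\ln s$ positive ones. (4) For every $k$, no addition of evidence can raise an uncertainty $u$ above $\sqrt u$, or remove more than half of any Rényi divergence from the prior. The exponent and the fraction are best possible.

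Categories and Subject Descriptors: I.2.11 [**Artificial Intelligence**]: Distributed Artificial Intelligence—*Multiagent systems*

General Terms: Theory

Additional Key Words and Phrases: Certainty, conflicting evidence, convex order, Dirichlet distribution

## 1. INTRODUCTION

An agent that relies on a service provider needs both an estimate of the provider's quality and a measure of how firm that estimate is. Wang and Singh [2010] call the latter *certainty*. They derive it from the counts of positive and negative experiences, and they combine trust reports by adding the corresponding counts.

### 1.1 What Does a New Experience Do?

Wang and Singh's two monotonicity theorems concern scaling up the evidence at a fixed ratio and changing the ratio at a fixed total. A new experience normally changes both the total and the ratio. When it favors the minority outcome, the two effects work against each other. Wang and Singh illustrate that certainty can then fall, but they give neither a criterion for the fall nor a limit on its size.

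### 1.2 Scope and Organization

Throughout, the prior is uniform and evidence is only added. An incoming report may be discounted in any way beforehand, but the agent does not age the evidence it already holds.

Section 2 motivates the questions. Section 3 defines the comparisons we use. Section 4 states the results, Section 5 relates them to earlier work, and Section 6 discusses what remains open. The appendix contains complete proofs.

## 2. MOTIVATING THE STUDY OF LOST CERTAINTY

Say Alice has had ten bad experiences with Bob, and good ones now begin to arrive. This is the scenario of Figure 4 in [Wang and Singh 2010]. The first good experience should unsettle her, whereas the thousandth should reassure her. One might expect the turn to come when the counts are equal, or to depend on how certainty is measured. We show that all measures in a broad class agree on the first five good experiences, and agree again from the tenth onward. They disagree on each of the four in between.

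Suppose instead that Alice has reached a certainty of 0.99 and opens her assessment to reports from strangers. The strangers may collude and submit any amount of evidence. They can reverse her opinion of Bob. Can they also return her to near ignorance? We show that her certainty stays at least 0.9 throughout, whether the ratings have two levels or any larger number.

The contributions are as follows.

—*Direction of change.* A complete classification of single binary observations, and thresholds for real-valued evidence with any number of outcomes.

—*Turning point.* The asymptotic location of the minimum of Wang and Singh's certainty, including a logarithmic correction.

—*Extent of loss.* A lower bound on all future certainty in terms of present certainty alone.

## 3. MODELING COMPARISONS OF CERTAINTY

### 3.1 Evidence and Certainty

Let there be $k\ge2$ outcomes. A body of evidence is a vector $\mathbf r=\langle r_1,\dots,r_k\rangle$ of nonnegative reals with total $t>0$. The *share* of outcome $i$ is $\alpha_i=r_i/t$. For $k=2$ we write $\langle r,s\rangle$, with $r$ counting positive and $s$ negative experiences.

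Let $X$ be uniform on the simplex of probability vectors. The posterior density relative to the law of $X$ is

$$f_{\mathbf r}(x)=\frac{\prod_i x_i^{r_i}}{B(\mathbf r)},\qquad B(\mathbf r)=\mathbb E\prod_iX_i^{r_i}=\frac{(k-1)!\prod_i\Gamma(r_i+1)}{\Gamma(t+k)}.$$

Its *peak* is $M(\mathbf r)=\max f_{\mathbf r}=\prod_i\alpha_i^{r_i}/B(\mathbf r)$. The random variable $Y_{\mathbf r}=f_{\mathbf r}(X)$ is bounded and has mean 1.

DEFINITION 1. *Certainty and uncertainty are*
$$c(\mathbf r)=\tfrac12\mathbb E|Y_{\mathbf r}-1|=\mathbb E(Y_{\mathbf r}-1)_+,\qquad u(\mathbf r)=1-c(\mathbf r)=\mathbb E\min(Y_{\mathbf r},1).$$

For $k=2$ this is Wang and Singh's definition.

### 3.2 Other Measures of Certainty

The absolute deviation is one of many ways to measure departure from the uniform density.

DEFINITION 2. *A certainty measure is a map $\mathbf r\mapsto\mathbb E\,\Phi(Y_{\mathbf r})$ with $\Phi$ continuous and convex on $[0,\infty)$. Write $\mathbf r\preceq\mathbf r'$ if every certainty measure is at least as large at $\mathbf r'$ as at $\mathbf r$. Write $\mathbf r\prec\mathbf r'$ if in addition $c(\mathbf r)<c(\mathbf r')$.*

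"Lowers every measure" and "raises every measure" refer to $\prec$. The relation $\preceq$ is the convex order $Y_{\mathbf r}\le_{cx}Y_{\mathbf r'}$. Since the means agree, it suffices to test $\Phi(y)=(y-\lambda)_+$ for $\lambda>0$ [Shaked and Shanthikumar 2007, Section 3.A]. Taking $\lambda=M(\mathbf r')$ shows that

$$\mathbf r\preceq\mathbf r'\quad\text{implies}\quad M(\mathbf r)\le M(\mathbf r').\tag{1}$$

The largest posterior mass of a set of prior mass $a$ is $\min_{\lambda\ge0}\{\lambda a+\mathbb E(Y_{\mathbf r}-\lambda)_+\}$. Hence, if $\mathbf r\preceq\mathbf r'$, the smallest credible region at every level is at least as large under $\mathbf r$ as under $\mathbf r'$.

DEFINITION 3. *The Rényi divergence of order $\theta$ from the prior is $D_\theta(\mathbf r)=(\theta-1)^{-1}\ln\mathbb EY_{\mathbf r}^\theta$, with the limiting cases $D_1=\mathbb E[Y_{\mathbf r}\ln Y_{\mathbf r}]$ and $D_\infty=\ln M(\mathbf r)$.*

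## 4. IMPORTANT PROPERTIES

The proofs share one idea. The variable $\ln Y_{\mathbf r}$ is infinitely divisible, and the tail $T_{\mathbf r}$ of its Lévy measure has elementary derivatives in the evidence. Increasing this tail raises every certainty measure (Lemmas 5 and 6).

### 4.1 Increasing the Evidence for One Outcome

Let $\psi=\Gamma'/\Gamma$.

THEOREM 1. *Fix $r_2,\dots,r_k$ with sum $s>0$, and let $\mathbf r(\rho)=\langle\rho,r_2,\dots,r_k\rangle$. The equation*
$$\psi(\rho+1)-\ln\rho=\psi(\rho+s+k)-\ln(\rho+s)$$
*has a unique positive root $\rho_*$, and $\frac{s}{2k-2}<\rho_*<\frac{s}{k-1}$. Let $0\le\rho<\rho'$.*

1. *If $\rho'\le\rho_*$, then $\mathbf r(\rho')\prec\mathbf r(\rho)$.*
2. *If $\rho\ge s/(k-1)$, then $\mathbf r(\rho)\prec\mathbf r(\rho')$.*
3. *If $\rho\ge\rho_*$, then $\mathbf r(\rho')\not\preceq\mathbf r(\rho)$.*
4. *If $r_2=\dots=r_k$ and $\rho'<s/(k-1)$, then $\mathbf r(\rho)\not\preceq\mathbf r(\rho')$.*

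**Proof sketch:** The derivative of the Lévy tail with respect to $\rho$ changes sign at most once as a function of the jump size. Consequently all measures fall for as long as the peak falls, and $\rho_*$ minimizes the peak. Negative moments of $Y_{\mathbf r}$ give part 4. □

The two bounds on $\rho_*$ correspond to shares of $1/(2k-1)$ and $1/k$. On a five-star scale, support for a rating lowers every measure while its share is at most $1/9$, however the other ratings are distributed.

### 4.2 Adding One Whole Experience

A whole observation may step across a threshold of Theorem 1. For two outcomes the result can still be determined exactly.

THEOREM 2 (ONE-THIRD LAW). *Let $r,s$ be nonnegative integers, not both zero.*

1. *If $2r<s$, then $\langle r+1,s\rangle\prec\langle r,s\rangle$.*
2. *If $2r\ge s$ and $r\ge s-1$, then $\langle r,s\rangle\prec\langle r+1,s\rangle$.*
3. *If $2r\ge s$ and $r\le s-2$, then the step to $\langle r+1,s\rangle$ strictly increases some certainty measure and strictly decreases another.*

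**Proof sketch:** Parts 1 and 2 follow from Theorem 1 except at the boundary cases $s=2r+1$ and $r=s-1$, where we compare Lévy tails directly. In part 3 the peak rises while a negative moment falls. □

Table I. The effect of each good experience after ten bad ones.

| Good experience | Effect |
|---|---|
| 1st to 5th | Lowers every measure |
| 6th to 9th | Measures disagree |
| 10th onward | Raises every measure |

### 4.3 The Turning Point of Wang and Singh's Certainty

For large bodies of evidence, $c$ rises over nearly all of the disputed range.

THEOREM 3. *Let $k=2$ and $\epsilon>0$. For all sufficiently large $s$, the function $r\mapsto c(r,s)$ is strictly decreasing for $0\le r\le\frac s2+(\frac1{27}-\epsilon)\ln s$ and strictly increasing for $r\ge\frac s2+(\frac1{27}+\epsilon)\ln s$.*

**Proof sketch:** Lemma 6 expresses the rate of change of $c$ as an integral over the interval where $f_{\mathbf r}>1$. We expand the integrand for large $s$. □

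An adversary who adds only positive reports to a large unanimous negative record thus does the most damage to certainty by submitting about half as many reports as the record contains.

### 4.4 The Certainty That Cannot Be Lost

We now allow arbitrary additions to all coordinates.

THEOREM 4 (SQUARE-ROOT LAW). *Let $k\ge2$ and $r_i'\ge r_i$ for all $i$. If $Y'$ and $Y''$ are independent copies of $Y_{\mathbf r'}$, then $Y_{\mathbf r}\le_{cx}Y'Y''$. Consequently,*
$$u(\mathbf r')\le\sqrt{u(\mathbf r)}\qquad\text{and}\qquad D_\theta(\mathbf r')\ge\tfrac12D_\theta(\mathbf r)\quad(0<\theta\le\infty).$$
*For every $k$ and $\theta$, neither the exponent $\frac12$ nor the factor $\frac12$ can be increased.*

**Proof sketch:** Raise the smallest counts of $\mathbf r'$ until every share is at least $1/(2k-1)$. This can only lower the Lévy tail. A convexity argument shows that the resulting Lévy measure is still at least half that of $\mathbf r$. Doubling a Lévy measure corresponds to multiplying two independent copies. □

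For example, $c(0,10)=\frac{10}{11}11^{-1/10}\approx0.715$. No continuation of Alice's ten bad experiences can bring her certainty below 0.46.

## 5. LITERATURE

### 5.1 Literature on Trust and Evidence

In Jøsang's [2001] model, certainty depends only on the total evidence and never falls. Wang and Singh [2010] introduce the certainty studied here and observe that conflict can lower it. Wang et al. [2011] use that model to maintain trust over time, and Jøsang et al. [2015] revise the trust placed in sources that conflict. The latter two works design update rules. The present results concern the addition of evidence itself.

### 5.2 Literature on Posterior Uncertainty

Observations are informative on average [Lindley 1956; DeGroot 1962]. Hart and Rinott [2022] study expected posterior probabilities, and Bayraktar and Wang [2026] compare random posterior updates in convex order. These results concern distributions over data, whereas ours hold for each realized record.

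It is well known that one observation can increase the variance of a beta posterior; see, for example, Cook [2026]. This is the closest precedent for Theorem 2. For Beta$(a,b)$ with $n=a+b$, direct calculation shows that a success increases the variance exactly when $a/n<n/(3n+2)$, so one third already appears there as a limit. A comparison of variances does not order total variation distances, entropies, or credible regions. Theorem 2 orders all of these at finite sample sizes. We know of no earlier form of Theorem 3 or Theorem 4.

### 5.3 Literature on Stochastic Orders and Gamma Ratios

Definition 2 is the majorization of densities studied by Hickey [1984] and Joe [1987]. Arab et al. [2020] characterize a different order on beta distributions, the convex transform order, which compares skewness.

Karp and Prilepkina [2016] connect ratios of gamma functions to infinite divisibility. The kernel in Lemma 5 is an instance of the one in their Lemma 1. Alzer [2018] and Ouimet [2018] determine the sign of a closely related kernel for binomial and multinomial probabilities.

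Comparing laws through their Lévy measures is also an established method [Bergenthum and Rüschendorf 2007; Criens 2016]. Lemma 6 is a version of the interpolation idea of Houdré et al. [1998], proved here in the form we need. What we add is the comparison of these kernels across bodies of evidence, in Lemmas 7–9, and its consequences.

## 6. DISCUSSION

### 6.1 Conclusions

The fall in certainty that Wang and Singh observed does not stem from their choice of the absolute deviation. Below a frequency of one third, every convex measure agrees with theirs. The fall is also limited. An agent that needs its uncertainty to stay at most $\delta$ under all future additions can secure this by once reaching uncertainty $\delta^2$. This guarantee does not protect the estimate itself, which enough false evidence can move anywhere.

### 6.2 Directions

First, Theorem 3 confines the turning points of $c$ to a short interval, but does not show that there is only one for each $s$. Second, the exact classification of whole observations remains open for $k\ge3$. Third, our proofs use the uniform prior, and it would be useful to know which other priors obey the square-root law.

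## A. PROOFS OF THEOREMS AND AUXILIARY LEMMAS

Write $m=2k-1$. For $y>0$ and integers $j\ge1$, define

$$S(y)=\ln\frac{\sinh(y/2)}{y/2},\qquad L(y)=S'(y)=\tfrac12\coth\tfrac y2-\tfrac1y,$$
$$H_j(y)=y\sum_{n\ge j}e^{-ny}=\exp\left(-(j-\tfrac12)y-S(y)\right).$$

These extend to 0 with $S(0)=L(0)=0$ and $H_j(0)=1$. The product formula for $\sinh$ shows that $S$ is strictly increasing and that $S(y)\le y^2/24$. Differentiation gives $y^2S''(y)=1-e^{-2S(y)}$, which is therefore strictly increasing. Three facts follow.

(F1) We have $0<S''\le\frac1{12}$, and $L$ increases from $0$ to $\frac12$.

(F2) Each $H_j$ is strictly decreasing, log-concave, and $j$-Lipschitz. It is convex, because $H_j''/H_j=(j-\frac12+L)^2-S''>0$.

(F3) For $\mu>1$, the function $z\mapsto S(\mu z)-S(z)$ is strictly convex. For $a>0$, the function $x\mapsto L(a/x)$ is convex, because its derivative is $-y^2S''(y)/a$ evaluated at $y=a/x$.

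Call a continuous function $\kappa$ on $(0,\infty)$ *admissible* if $0\le\kappa(w)\le Ce^{-\epsilon w}$ for some $C,\epsilon>0$. Let $W$ be the sum of the points of a Poisson process with intensity $\kappa(w)\,dw/w$, and put

$$Y_\kappa=\frac{e^{-W}}{\mathbb Ee^{-W}},\qquad T_\kappa(v)=\int_v^\infty\kappa(w)\frac{dw}w,\qquad G_\kappa(w)=\int_w^\infty e^{-v}T_\kappa(v)\,dv.$$

The exponential formula for Poisson processes gives, for $\theta\ge0$,

$$\ln\mathbb EY_\kappa^\theta=\int_0^\infty\left(e^{-\theta w}-1+\theta(1-e^{-w})\right)\kappa(w)\frac{dw}w.\tag{2}$$

For $\theta>1$, two applications of Fubini's theorem turn this into

$$\ln\mathbb EY_\kappa^\theta=\theta\int_0^\infty(e^{-v}-e^{-\theta v})T_\kappa(v)\,dv=\theta(\theta-1)\int_0^\infty e^{-(\theta-1)w}G_\kappa(w)\,dw.\tag{3}$$

Dividing (2) by $\theta$ and letting $\theta\to\infty$ shows that the essential supremum of $Y_\kappa$ is $e^{G_\kappa(0)}$.

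LEMMA 5. *List the numbers $j/r_i$, for $j\ge1$ and $r_i>0$, with multiplicity as $p_1\le p_2\le\cdots$. Define*
$$\kappa_{\mathbf r}(w)=\sum_{n\ge1}e^{-wp_n}-\sum_{n\ge k}e^{-wn/t},\qquad\bar\kappa_{\mathbf r}(w)=\sum_{n=1}^{k-1}e^{-wp_n}.$$
*Then $0\le\kappa_{\mathbf r}\le\bar\kappa_{\mathbf r}$, and $Y_{\mathbf r}$ has the same law as $Y_{\kappa_{\mathbf r}}$.*

**Proof:** The number of $p_n$ not exceeding $x$ is $\sum_i\lfloor r_ix\rfloor$, which lies in $(tx-k,tx]$. Hence $n/t\le p_n\le(n+k-1)/t$. Pairing $p_n$ with $(n+k-1)/t$ gives $\kappa_{\mathbf r}\ge0$. Pairing $p_n$ with $n/t$ for $n\ge k$ gives $\kappa_{\mathbf r}\le\bar\kappa_{\mathbf r}$. So $\kappa_{\mathbf r}$ is admissible.

Next, $\mathbb EY_{\mathbf r}^\theta=B(\theta\mathbf r)/B(\mathbf r)^\theta$. Since $\psi'(x)=\sum_{n\ge0}(x+n)^{-2}$,

$$\frac{d^2}{d\theta^2}\ln\mathbb EY_{\mathbf r}^\theta=\sum_{n\ge1}\frac1{(\theta+p_n)^2}-\sum_{n\ge k}\frac1{(\theta+n/t)^2}=\int_0^\infty we^{-\theta w}\kappa_{\mathbf r}(w)\,dw.$$

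This is also the second derivative of (2). Both functions vanish at $\theta=0$ and $\theta=1$, so they coincide. Bounded variables with equal moments have equal laws. □

Write $T_{\mathbf r}$ and $G_{\mathbf r}$ for the functions associated with $\kappa_{\mathbf r}$. Then $G_{\mathbf r}(0)=\ln M(\mathbf r)$, and

$$T_{\mathbf r}(v)=\sum_{i:r_i>0}\int_{v/r_i}^\infty\frac{H_1(y)}{y^2}\,dy-\int_{v/t}^\infty\frac{H_k(y)}{y^2}\,dy.$$

Both $T_{\mathbf r}(v)$ and $G_{\mathbf r}(w)$ are continuous in $\mathbf r$, including where a coordinate vanishes, by dominated convergence and the bound of Lemma 5. For $r_i>0$,

$$\frac{\partial T_{\mathbf r}(v)}{\partial r_i}=h(r_i,t;v):=\frac{H_1(v/r_i)-H_k(v/t)}v,\qquad
\frac{\partial G_{\mathbf r}(w)}{\partial r_i}=g(r_i,t;w):=\int_w^\infty e^{-v}h(r_i,t;v)\,dv.\tag{4}$$

Differentiation under the integral is justified by $|h|\le1/r_i+k/t$, which follows from (F2).

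LEMMA 6. *(a) Let $\kappa_\tau$, $a\le\tau\le b$, be admissible, with associated $Y_\tau$ and $G_\tau$. Suppose $\dot G_\tau(w)=\partial_\tau G_\tau(w)$ is bounded and continuous on $[a,b]\times[0,\infty)$. Then for every $\lambda>0$,*
$$\mathbb E(Y_b-\lambda)_+-\mathbb E(Y_a-\lambda)_+=\int_a^b\mathbb E\left[Y_\tau\,\dot G_\tau\!\left(\ln\frac{Y_\tau}\lambda\right);\,Y_\tau>\lambda\right]d\tau.$$

*(b) If $\kappa,\kappa'$ are admissible and $G_\kappa\le G_{\kappa'}$, then $Y_\kappa\le_{cx}Y_{\kappa'}$. If $G_\kappa<G_{\kappa'}$ on $(0,\infty)$, then also $\mathbb E(Y_\kappa-1)_+<\mathbb E(Y_{\kappa'}-1)_+$. The corresponding inequalities for $T$, or for $\kappa$, suffice.*

**Proof:** (a) The $Y_\tau$ are uniformly bounded. By (3), their moments, and hence their laws, are continuous in $\tau$. As functions of $\lambda$, both sides are bounded, right-continuous, and zero for large $\lambda$. It therefore suffices to compare their integrals against $\lambda^{n-2}$ for integers $n\ge2$.

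The left side gives $(\mathbb EY_b^n-\mathbb EY_a^n)/(n(n-1))$. On the right, substituting $\lambda=Y_\tau e^{-w}$ gives
$$\int_a^b\mathbb EY_\tau^n\int_0^\infty e^{-(n-1)w}\dot G_\tau(w)\,dw\,d\tau.$$
By (3), the integrand in $\tau$ is $\partial_\tau\mathbb EY_\tau^n/(n(n-1))$. So the two sides agree.

(b) Apply (a) to $\kappa_\tau=(1-\tau)\kappa+\tau\kappa'$, for which $\dot G_\tau=G_{\kappa'}-G_\kappa$. In the strict case, $Y_\tau$ is nonconstant with mean 1 for $0<\tau<1$, so it exceeds 1 with positive probability. □

The thresholds arise from the next lemma.

LEMMA 7. *(a) Let $0<\rho\le t$. If $\rho/t\le1/m$, then $h(\rho,t;v)<0$ for all $v>0$. If $\rho/t\ge1/k$, then $h(\rho,t;v)>0$ for all $v>0$. Otherwise $h(\rho,t;\cdot)$ is positive on some interval $(0,v_0)$ and negative on $(v_0,\infty)$.*

*(b) For fixed $s,v>0$, the function $\rho\mapsto h(\rho,\rho+s;v)$ has exactly one zero. It is negative before that zero and positive after it.*

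**Proof:** (a) Put $\mu=t/\rho$ and $z=v/t$. The sign of $h$ is opposite to that of
$$Q(z)=\ln H_k(z)-\ln H_1(\mu z)=\tfrac12(\mu-m)z+S(\mu z)-S(z).$$
If $\mu=1$, then $Q(z)=(1-k)z<0$. If $\mu>1$, then $Q(0)=0$, and by (F1) and (F3), $Q'$ increases strictly from $(\mu-m)/2$ to $\mu-k$. All three cases follow.

(b) Put $t=\rho+s$, $y=v/\rho$, $z=v/t$, and $q(\rho)=\ln H_1(y)-\ln H_k(z)$. By (a), $q$ is negative for small $\rho$ and positive for large $\rho$, and every zero has $t>k\rho\ge2\rho$.

At a zero, let $A=y/2+S(y)=(k-\frac12)z+S(z)$. Convexity of $S$ gives $yL(y)\ge S(y)$. Also $z(k-\frac12+L(z))\le kz\le2A$. Hence
$$q'(\rho)=\frac{y(\frac12+L(y))}\rho-\frac{z(k-\frac12+L(z))}t\ge A\left(\frac1\rho-\frac2t\right)>0.$$
Every zero is thus a strict upward crossing, so there is only one. □

**Proof of Theorem 1:** Let $t=\rho+s$ and
$$P(\rho)=\frac d{d\rho}\ln M(\mathbf r(\rho))=\ln\frac\rho t-\psi(\rho+1)+\psi(t+k).$$
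By (4), $P(\rho)=g(\rho,t;0)$. Lemma 7(a) gives $P<0$ for $\rho\le s/(2k-2)$ and $P>0$ for $\rho\ge s/(k-1)$. For $t\ge k\rho$, the standard bounds $1/x<\psi'(x)<1/(x-\frac12)$, valid for $x>\frac12$, give
$$P'(\rho)>\frac1{\rho(2\rho+1)}-\frac k{t(t+k)}\ge\frac1{\rho(2\rho+1)}-\frac1{k\rho(\rho+1)}>0.$$
So $P$ has a unique zero $\rho_*$, and it lies in the stated interval.

(1) Let $0<\rho\le\rho_*$. We claim that $g(\rho,t;w)<0$ for all $w>0$. This is immediate if $h$ is everywhere negative. Otherwise $h$ is first positive and then negative. In that case $g$, as a function of $w$, decreases strictly from $P(\rho)\le0$ and then increases strictly to 0, which proves the claim. Thus $G_{\mathbf r(\rho)}(w)$ is strictly decreasing on $[0,\rho_*]$ for each $w>0$, and Lemma 6(b) applies.

(2) Here $h>0$, so Lemma 6(b) applies. This argument also covers $s=0$ and $\rho>0$.

(3) The peak increases strictly beyond $\rho_*$. Apply (1) of Section 3.2.

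(4) Let $n=s/(k-1)$ and $-1/n<\theta<0$. All counts are at most $n$, so the moments of order $\theta$ are finite, and
$$\frac{\mathbb EY_{\mathbf r(\rho')}^\theta}{\mathbb EY_{\mathbf r(\rho)}^\theta}=\left(\frac{B(\mathbf r(\rho'))}{B(\mathbf r(\rho))}\right)^{-\theta}\frac{\Gamma(\theta\rho'+1)}{\Gamma(\theta\rho'+\theta s+k)}\cdot\frac{\Gamma(\theta\rho+\theta s+k)}{\Gamma(\theta\rho+1)}.$$
As $\theta\downarrow-1/n$, we have $\theta s+k\to1$. Since $\rho,\rho'<n$, both gamma quotients tend to 1. The function $B$ is strictly decreasing in each coordinate, so the ratio is below 1 for some $\theta$. By monotone convergence, the measure given by $\Phi(y)=(y+\epsilon)^\theta$ is strictly smaller at $\mathbf r(\rho')$ for small $\epsilon>0$. □

The next lemma handles the two boundary cases of Theorem 2.

LEMMA 8. *Let $k=2$ and $v>0$.*

*(a) For every integer $r\ge0$, $T_{\langle r+1,2r+1\rangle}(v)<T_{\langle r,2r+1\rangle}(v)$.*

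*(b) If $s/2\le r<s$, then $T_{\langle r,s\rangle}(v)<T_{\langle s,s\rangle}(v)$.*

**Proof:** (a) For $r=0$, summing the series gives
$$\kappa_{\langle1,1\rangle}(w)=\frac{e^{-w}}{1+e^{-w/2}}<e^{-w}=\kappa_{\langle0,1\rangle}(w).$$
For $r\ge1$, by (4) we must show that
$$\int_r^{r+1}H_1(v/\rho)\,d\rho<\int_{3r+1}^{3r+2}H_2(v/\tau)\,d\tau.\tag{5}$$
Put $b=\ln(1+1/r)$ and $z=vb/3$. Integrating $\frac3\tau<\frac1{\tau-1}+\frac1\tau+\frac1{\tau+1}$ shows that $\int_{3r+1}^{3r+2}d\tau/\tau<b/3$. By (F2) and Jensen's inequality, the right side of (5) exceeds
$$H_2(z)=H_1(3z)\,\frac{e^z+1+e^{-z}}3.\tag{6}$$

For the left side, let $\rho$ be uniform on $[r,r+1]$ and set $V=3-3/(b\rho)$. Then $v/\rho=3z-zV$ and $\mathbb EV=0$. The midpoint and trapezoid bounds give
$$\frac1{r+1/2}\le b\le\frac12\left(\frac1r+\frac1{r+1}\right).$$
The upper bound yields $b(r+1)\le\frac32$, so $V\le1$. Also
$$\mathbb EV^2=9\left(\frac1{b^2r(r+1)}-1\right)\le\frac12.$$
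For $r\ge2$ this follows from the lower bound on $b$, which gives at most $9/(4r(r+1))$. For $r=1$ it follows from $\ln2>0.69$.

We now use the argument of Bennett [1962]. For $y>0$, take the quadratic in $x$ that is tangent to $e^{yx}$ at $-\frac12$ and equals it at 1. It dominates $e^{yx}$ on $(-\infty,1]$ and has positive leading coefficient. The law with masses $\frac13$ at 1 and $\frac23$ at $-\frac12$ has mean 0 and second moment $\frac12$. Therefore
$$\mathbb Ee^{yV}\le\tfrac13e^y+\tfrac23e^{-y/2}\le\tfrac13(e^y+1+e^{-y}).$$
Log-concavity gives $H_1(3z-zV)\le H_1(3z)e^{yV}$ with $y=z(\frac12+L(3z))\le z$. Taking expectations bounds the left side of (5) by (6).

(b) With $q=e^{-w/(6s)}$,
$$\kappa_{\langle s,s\rangle}(w)-\kappa_{\langle s/2,s\rangle}(w)=\sum_{j\ge2}q^{4j}-\sum_{j\ge1}q^{12j}-\sum_{j\ge1}q^{6j+3}=\frac{q^8(1-q)(1-q^7)}{1-q^{12}}>0.$$
This proves the claim at $r=s/2$. By Lemma 7(b), $r\mapsto T_{\langle r,s\rangle}(v)$ first decreases strictly and then increases strictly. The claim follows on all of $[s/2,s)$. □

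**Proof of Theorem 2:** (1) If $s\ge2r+2$, apply Theorem 1(1). If $s=2r+1$, apply Lemmas 8(a) and 6(b).

(2) If $r\ge s$, apply Theorem 1(2), whose proof includes $s=0$. If $r=s-1\ge s/2$, apply Lemmas 8(b) and 6(b).

(3) Since $r+1<s$, Theorem 1(4) supplies a measure that strictly decreases. To find one that strictly increases, it suffices to show that the peak rises. With $t=r+s\le3r$,
$$\frac{M(r+1,s)}{M(r,s)}=\frac{t+2}{t+1}\cdot\frac{(1+1/r)^r}{(1+1/t)^t}.$$
For fixed $r$ this decreases in $t$, so we may take $t=3r\ge3$. Its logarithm is then
$$\ln\frac{t+2}{t+1}-\frac t3\ln\left(1+\frac{3t+1}{t^2(t+3)}\right)\ge\frac2{2t+3}-\frac{3t+1}{3t(t+3)}=\frac{7t-3}{3t(t+3)(2t+3)}>0.\quad\square$$

**Proof of Theorem 3:** By Theorem 1 we need only consider $s/2\le r\le s$. All estimates below are uniform over that range as $s\to\infty$. Let $\alpha=r/t$, regard $f=f_{\langle r,s\rangle}$ as a density on $[0,1]$, and let $I=\{f>1\}$. By Lemma 6(a) with $\lambda=1$, increments of $c(\cdot,s)$ are integrals of
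$$J(r)=\int_If(x)\,g(r,t;\ln f(x))\,dx.$$

Uniformly for $y\ge0$,
$$H_1(y)=1-\tfrac12y+\tfrac1{12}y^2+O(y^3),\qquad H_2(y)=1-\tfrac32y+\tfrac{13}{12}y^2+O(y^3).$$
Put $\beta=(13\alpha-1/\alpha)/6\in[\frac29,\frac34]$. Then (4) gives $2rt\,h(r,t;v)=2r-s-\beta v+O(v^2/s)$, and hence
$$2rt\,e^wg(r,t;w)=2r-s-\beta(w+1)+O\big((1+w)^2/s\big).\tag{7}$$

Stirling's formula gives $\ln M=\frac12\ln s+O(1)$. Also $\ln f=\ln M-tK$, where
$$K(x)=\alpha\ln\frac\alpha x+(1-\alpha)\ln\frac{1-\alpha}{1-x}\ge2(x-\alpha)^2$$
by Pinsker's inequality. Substitute $x=\alpha+\xi\sqrt{2\alpha(1-\alpha)(\ln M)/t}$. The last bound keeps $\xi$ bounded on $I$. Taylor's theorem gives $\ln f/\ln M\to1-\xi^2$ uniformly for bounded $\xi$. So the average of $\ln f$ over $I$ is $(\frac23+o(1))\ln M=(\frac13+o(1))\ln s$.

Averaging (7) over $I$ with $w=\ln f(x)$ yields
$$\frac{2rt\,J(r)}{|I|}=2r-s-\left(\frac\beta3+o(1)\right)\ln s.$$
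If $2r-s\ge\ln s$, this is positive for large $s$, since $\beta/3\le\frac14$. Otherwise $\beta=\frac29+o(1)$, and the expression equals $2\left(r-\frac s2-(\frac1{27}+o(1))\ln s\right)$. This gives the stated signs. □

The last lemma supplies the factor of one half.

LEMMA 9. *If every share of $\mathbf r$ is at least $1/m$, then $\bar\kappa_{\mathbf r}\le2\kappa_{\mathbf r}$.*

**Proof:** The numbers $p_1,\dots,p_{k-1}$ are the $j/r_i$ with $1\le j\le d_i$, for some nonnegative integers $d_i$ with sum $k-1$. Put $z=w/t$ and $y_i=z/\alpha_i$. Summing geometric series gives
$$z\left(\kappa_{\mathbf r}(w)-\tfrac12\bar\kappa_{\mathbf r}(w)\right)=\sum_i\alpha_iH_1(y_i)\frac{1+e^{-d_iy_i}}2-H_k(z).$$
The logarithm of the factor multiplying $\alpha_i$ is
$$-\tfrac12(1+d_i)y_i-S(y_i)+\ln\cosh(d_iy_i/2),$$
and $\sum_i\frac12\alpha_i(1+d_i)y_i=(k-\frac12)z$. By the weighted arithmetic–geometric mean inequality, it suffices to prove
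$$\sum_i\alpha_i\ln\cosh(d_iy_i/2)-\sum_i\alpha_iS(y_i)+S(z)\ge0.\tag{8}$$

Some $d_j$ is zero. Put $\gamma=1-\alpha_j\le(2k-2)/m$. Jensen's inequality over the indices $i\ne j$ bounds the left side of (8) below by
$$F(z)=\gamma\ln\cosh\frac{(k-1)z}{2\gamma}-\sum_i\alpha_iS(z/\alpha_i)+S(z).$$
We have $F(0)=0$, and the bound on $\gamma$ gives
$$F'(z)\ge\frac{k-1}2\tanh\frac{mz}4-\sum_iL(z/\alpha_i)+L(z).$$

Fix $z>0$ and let $\Lambda(x)=L(mz/x)$, which is convex by (F3). The identity $\frac12\tanh(y/2)=2L(2y)-L(y)$ gives
$$\tfrac12\tanh(mz/4)=2\Lambda(1)-\Lambda(2).$$
The $k$ numbers $m\alpha_i$ are at least 1 and sum to $2k-1$, so they lie in $[1,k]$. Bounding $\Lambda$ by its chord over that interval gives
$$\sum_iL(z/\alpha_i)=\sum_i\Lambda(m\alpha_i)\le(k-1)\Lambda(1)+\Lambda(k).$$
Finally, $L(z)=\Lambda(2k-1)$. Therefore
$$F'(z)\ge\big[\Lambda(2k-1)-\Lambda(k)\big]-(k-1)\big[\Lambda(2)-\Lambda(1)\big]\ge0,$$
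because the unit increments of a convex function are nondecreasing. This proves (8). □

**Proof of Theorem 4:** For $\eta\ge0$, let $\mathbf q(\eta)$ have coordinates $\max(r_i',\eta)$ and total $t(\eta)$. The continuous function $m\eta-t(\eta)$ is negative at 0 and positive for large $\eta$. Let $\eta_*$ be its first zero, and put $\mathbf q=\mathbf q(\eta_*)$.

For $\eta<\eta_*$, every coordinate that is moving has share $\eta/t(\eta)<1/m$. By (4) and Lemma 7(a), $T_{\mathbf q}\le T_{\mathbf r'}$.

Every share of $\mathbf q$ is at least $1/m$. Moreover, $\bar\kappa$ is nondecreasing in the evidence, because each $p_n$ is nonincreasing. Lemmas 5 and 9 give
$$\kappa_{\mathbf r}\le\bar\kappa_{\mathbf r}\le\bar\kappa_{\mathbf q}\le2\kappa_{\mathbf q}.$$
Thus $T_{\mathbf r}\le2T_{\mathbf q}\le2T_{\mathbf r'}$. By (2), the variable associated with $2\kappa_{\mathbf r'}$ has the law of $Y'Y''$. Lemma 6(b) yields $Y_{\mathbf r}\le_{cx}Y'Y''$.

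The function $\min(y,1)$ is concave, and $\min(ab,1)\ge\min(a,1)\min(b,1)$ for $a,b\ge0$. Hence
$$u(\mathbf r)\ge\mathbb E\min(Y'Y'',1)\ge u(\mathbf r')^2.$$
Testing the convex order on $y^\theta$ for $\theta>1$, on $-y^\theta$ for $0<\theta<1$, and on $y\ln y$ gives $D_\theta(\mathbf r)\le2D_\theta(\mathbf r')$. The case $\theta=\infty$ follows by taking the limit.

For sharpness, take $\mathbf r=\langle n,0,\dots,0\rangle$ and $\mathbf r'=\langle n,\dots,n\rangle$ with $n\to\infty$. Stirling's formula gives $B(\mathbf r)\asymp n^{-(k-1)}$ and $B(\mathbf r')\asymp k^{-kn}n^{-(k-1)/2}$. For each fixed $\theta\ne1$, including $\infty$, it follows that
$$D_\theta(\mathbf r)=(k-1)\ln n+O(1),\qquad D_\theta(\mathbf r')=\tfrac12(k-1)\ln n+O(1).$$
The same holds at $\theta=1$, because $D_\theta$ is nondecreasing in $\theta$. So the factor $\frac12$ is best possible.

Finally, $Y/M\le\min(Y,1)\le Y^\theta$ for $0<\theta<1$. Therefore
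$$u(\mathbf r')\ge1/M(\mathbf r')\asymp n^{-(k-1)/2},\qquad u(\mathbf r)=O\big(n^{-(1-\theta)(k-1)}\big).$$
Given $a>\frac12$, choose $\theta$ so small that $a(1-\theta)>\frac12$. Then $u(\mathbf r')/u(\mathbf r)^a\to\infty$, so the exponent is best possible as well. □
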